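# Few Universal Tours and Steiner Trees Suffice for Logarithmic Stretch

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Lin, Noubir, Rajaraman and Sundaram showed that an $n$-point metric with a $(\sigma,I)$-partition scheme has a universal tour and a universal Steiner tree of stretch $O(\sigma^2 I\log_\sigma n)$. Under the same hypothesis, we construct for every $m\ge1$ a family of $m$ tours, or $m$ trees, whose average stretch on every subset is
$$O\Big(\log n+\frac{\sigma\log(2I)}{m}\,\log n\Big).$$
Thus $O(\log n)$ tours fixed in advance achieve average stretch $O(\log n)$ in every metric. This is optimal, and the known route to it uses $O(n\log n)$ tours. We also prove an exponential tail bound for the stretch of one random tour or tree on a fixed subset. For trees, we show that the second term of the bound is necessary up to a factor $O((\log\log n)^3)$, on a family of metrics with $I=O(\log n)$ and $\sigma$ ranging up to $\log^{1/3-o(1)}n$. For a single tour or tree in a general metric, our worst-case bound equals the known $O(\log^2 n)$ and does not improve it.

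## 1 Introduction

A dispatcher has to print a delivery order before learning which customers will call. Each day the driver follows that order and skips the customers who did not call. Jia et al. [14] called such an order a universal tour, and proved that one order can be within a polylogarithmic factor of optimal on every day. They proved the same for a multicast tree that is pruned to the current receivers.

The best known factor for general metrics is $O(\log^2 n)$ [13]. If the order may be drawn at random, the expected factor drops to $O(\log n)$, but the distribution that achieves this uses many different orders. Suppose the dispatcher can print only a short booklet of orders. How long must it be? We show that logarithmically many pages suffice, even for a driver who opens the booklet at random.

### 1.1 Our results

Let the metric have $n$ points and a $(\sigma,I)$-partition scheme (Definition 2), and put
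$$\beta=(\sigma+1)\ln(3I).$$
Every metric has a scheme with $\beta=O(\log n)$.

- For every $m$, we construct $m$ tours whose average stretch on each subset is $O((1+\beta/m)\log n)$. The case $m=1$ replaces the factor $\sigma^2I/\log\sigma$ in the main theorem of [14] by $\sigma\log(2I)$. For $m=\lceil\beta\rceil$, the partition parameters disappear from the stretch. These results are in Section 4.

- We construct one random tour whose stretch on any fixed subset is $O(\log n+\beta t)$ with probability at least $1-e^{-t}$. Hence a single tour can have worst-case stretch $O(\beta\log n)$ and also stretch $O(\log n+\beta\log M)$ on $M\ge2$ prescribed subsets.

- The same statements hold for rooted universal Steiner trees (Section 5.1).

- We give metrics on which any $m$ trees all have stretch $\Omega(\beta\log n/(m(\log\log n)^3))$ on one common subset (Section 5.2). These metrics have $I=O(\log n)$ and $\sigma\le\log^{1/3}n$. In particular, the number of trees needed for stretch $O(\log n)$ in general metrics is $\log^{\Theta(1)}n$.

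The upper bounds come from one random hierarchy of partitions. We bound the stretch of a subset by an average of *loads* attached to its points. Each load is $O(\log n)$ plus an excess with an exponential tail, and only $n^3$ loads matter. Independent copies of the hierarchy therefore share a single union bound.

We do not obtain stretch $o(\log^2 n)$ for one tour or tree in general metrics. Our improvement for general metrics concerns families and tail bounds.

### 1.2 Related work

Jia et al. [14] obtained stretch $O(\log^4 n/\log\log n)$ for general metrics. Gupta, Hajiaghayi and Räcke [13] improved this to $O(\log^2 n)$. They also sample $O(\log n)$ hierarchies, but distribute the points among them to form one solution. Later bounds for special metrics apply the theorem of [14] to better partitions. Examples are Filtser's $\tilde O(k^3)\log n$ for doubling dimension $k$ [11], and the bounds that follow from the sparse covers of Conroy and Filtser for minor-free graphs [7]. Busch et al. [4] treat the harder problem in which the tree must be a subgraph. Here, as in [14], any two points may be joined.

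The tree embedding of Fakcharoenphol, Rao and Talwar [9] gives expected stretch $O(\log n)$ on each fixed subset [14, 16]. No distribution does better on all metrics, for tours [12, 3] or for trees [3]. The method of Charikar et al. [6] reduces the support to $O(n\log n)$ trees. An argument that preserves all pairwise distances cannot go much lower: every dominating tree stretches some edge of the $n$-cycle by $\Omega(n)$ [15], so $m$ trees have average distortion $\Omega(n/m)$. We know of no earlier bound of $o(\log^2 n)$ for families of polylogarithmic size in general metrics.

Our hierarchy is built from known parts. Carving with truncated exponential radii is due to Bartal [2]. Adapting the rate to local volume growth, and taking centers in order of growth, follows Abraham, Bartal and Neiman [1]; the telescoping of growth rates is from [9]. Conroy and Filtser [7] showed that sparse covers give padding parameter $O(\sigma\log I)$. Filtser [11] used exponential shifts to bound the number of clusters meeting a ball at one scale. Our contribution is a moment bound that treats all scales together.

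The lower bound is a quantitative form of Lebesgue's covering theorem and uses a deformation in the style of Federer and Fleming [10]. Topological obstructions to universal tours appear in the work of Erschler and Mitrofanov [8].

## 2 A framework for universal families

Let $(V,d)$ be a metric on $n\ge2$ points, and let $B(x,r)$ denote a closed ball. Write $\|\cdot\|$ for total edge length. All subsets $S$ below have at least two points.

For a tour $C$ of $V$, let $C_S$ be the tour that visits $S$ in the order given by $C$. The stretch of $C$ on $S$ is $\|C_S\|/\|\mathrm{OptTr}_S\|$, where $\mathrm{OptTr}_S$ is a shortest tour of $S$.

For trees, a root $o\in V$ is given and we consider only subsets containing it. For a spanning tree $T$, let $T_S$ be its minimal subtree containing $S$. The stretch of $T$ on $S$ is $\|T_S\|/\|\mathrm{OptSt}_S\|$, where $\mathrm{OptSt}_S$ is a minimum Steiner tree.

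**Definition 1.** A family of $m$ tours, or of $m$ trees, has *stretch* $\alpha$ if on every subset the average stretch of its members is at most $\alpha$.

For $m=1$ this is the definition of [14]. A bound on the average also bounds the best member.

Running times assume exact real arithmetic and sampling. They are polynomial in $n$, $m$ and the logarithm of the aspect ratio, provided the partition scheme runs in polynomial time.

## 3 Sparse partitions and hierarchies

**Definition 2** ([14]). An *$(r,\sigma,I)$-partition* of $V$ has parts of diameter at most $\sigma r$, and every ball of radius $r$ meets at most $I$ of its parts. A *$(\sigma,I)$-partition scheme* supplies such a partition for each $r>0$.

Fix a scheme, and note that $\beta>1$.

### 3.1 The hierarchy

For $j\ge0$, put
$$\Delta_j=2^{-j}\operatorname{diam}V,\qquad \gamma_j(v)=1+\ln\frac{|B(v,2\Delta_j)|}{|B(v,\Delta_j/8)|}.$$
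Let $\mathcal P_0=\{V\}$. Obtain $\mathcal P_j$ by running SPLIT$(P,j)$ independently on every cell $P\in\mathcal P_{j-1}$.

**Algorithm 1** SPLIT$(P,j)$

1. Set $R=P$.
2. *Low growth.* While some point of $R$ has $\gamma_j\le\beta$, take $v\in R$ minimizing $\gamma_j(v)$ and call CARVE$\big(B(v,\Delta_j/4),\ \Delta_j/4,\ 4\gamma_j(v)/\Delta_j\big)$.
3. *High growth.* Let $r=\Delta_j/(\sigma+1)$. For each part $X$ of an $(r,\sigma,I)$-partition of $V$, call CARVE$\big(X,\ r/2,\ 2\beta/\Delta_j\big)$.

CARVE$(X,W,\lambda)$

1. Draw $\rho\in[0,W]$ with density proportional to $e^{-\lambda\rho}$.
2. Remove $\{y\in R:d(y,X)\le\rho\}$ from $R$. If this set is nonempty, make it a cell.

The set $R$ is empty at the end, and every cell of $\mathcal P_j$ has diameter at most $\Delta_j$. The product $\lambda W$ equals $\gamma_j(v)$ in step 2 and $\ln(3I)$ in step 3, so it is always at least $1$.

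### 3.2 Loads

We examine level $j$ near a point $x$ at a resolution that depends on the local growth. Let $c=2400$, and define
$$\epsilon_j(x)=\min_{0\le i\le j,\ y\in V}\left\{\frac{\Delta_i}{c\min(\gamma_i(y),\beta)}+\frac{d(x,y)}2\right\},\qquad b_j(x)=\frac{\Delta_j}{\epsilon_j(x)}.$$
These quantities are not random. Let $K_j(x)$ be the number of cells of $\mathcal P_j$ that meet $B(x,\epsilon_j(x))$.

Let $\ell=\lceil\log_2 n\rceil$. For a starting level $s\ge0$, define weights
$$\theta_j=\begin{cases}(3/4)^{s-j}&j<s,\\ 1&s\le j\le s+\ell,\\ 0&j>s+\ell.\end{cases}$$
They satisfy $\theta_{j+1}\le\frac43\theta_j$ and $\sum_j\theta_j\le\ell+4$. The *load* of $x$ at $s$ is
$$Y(x,s)=\sum_{j\ge0}\theta_j\,b_j(x)\,K_j(x).$$

**Lemma 1.** For all $x$, $j$ and $s$:

(a) $\epsilon_j(x)$ is nonincreasing in $j$ and $\frac12$-Lipschitz in $x$;

(b) $c\le b_j(x)\le c\beta$;

(c) if $d(x,y)\le\epsilon_j(x)$, then $\min(\gamma_j(y),\beta)\le2b_j(x)/c$;

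(d) $\sum_j\theta_jb_j(x)\le c(\ell+4+12\ln n)$.

**Proof:** Part (a) follows from the definition. For (b), the choice $(i,y)=(j,x)$ gives $\epsilon_j(x)\le\Delta_j/c$, and every choice gives at least $\Delta_j/(c\beta)$. For (c), the choice $(j,y)$ gives
$$\epsilon_j(x)\le\frac{\Delta_j}{c\min(\gamma_j(y),\beta)}+\frac{\epsilon_j(x)}2.$$

For (d), let $g_i=\ln\big(|B(x,4\Delta_i)|/|B(x,\Delta_i/16)|\big)$. By telescoping, $\sum_ig_i\le6\ln n$. If $(i,y)$ attains the minimum defining $\epsilon_j(x)$, then $d(x,y)\le2\epsilon_j(x)\le\Delta_i/16$. Hence $\gamma_i(y)\le1+g_i$, and
$$b_j(x)\le c\,2^{i-j}(1+g_i)\le c+c\sum_{i'\le j}2^{i'-j}g_{i'}.$$
Multiply by $\theta_j\le1$ and sum over $j$. □

In the next two lemmas we fix $x$ and $s$ and write $\epsilon_j$, $b_j$, $K_j$ without the argument $x$. Put $\kappa=1/(4c\beta)$, so that $\kappa\theta_ib_i\le1/4$ for all $i$. Define
$$\omega_j(t)=\sum_{i\ge j}\theta_ib_i\,\mathbf 1[t\le\epsilon_i].$$
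For a set $P$, write $\omega_j(P)=\omega_j(d(x,P))$, with $\omega_j(\emptyset)=0$. This is the load that $P$ would contribute from level $j$ on if it were never split again. The *gain* of SPLIT$(P,j)$ is
$$G=\sum_{P'}\omega_j(P')-\omega_j(P),$$
where $P'$ ranges over the cells produced.

**Lemma 2.** If $d(x,P)>\epsilon_j$, then $G=0$. Otherwise $\mathbb E\,e^{\kappa G}\le e^{\kappa\theta_jb_j/2}$.

**Proof:** The first statement follows from Lemma 1(a). For the second, write $\epsilon$, $\Delta$, $\omega$ for $\epsilon_j$, $\Delta_j$, $\omega_j$. Call $R$ *alive* if $d(x,R)\le\epsilon$.

*One call.* Consider a call CARVE$(X,W,\lambda)$ that divides $R$ into a removed set $R'$ and a remainder $R''$. Since $\omega(R)=\max(\omega(R'),\omega(R''))$, the call contributes
$$\xi=\min(\omega(R'),\omega(R''))$$
to $G$. Let $a=d(x,X)$. The function $d(\cdot,X)$ is 1-Lipschitz, so one of $R'$, $R''$ has no point closer than $|\rho-a|$ to $x$. Therefore
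$$\xi\le\omega(|\rho-a|).\tag{1}$$

Say that the call is *threatening* if $R$ is alive when it starts and $a\le W+\epsilon$. All other calls have $\xi=0$.

For a threatening call, take $y\in R$ with $d(x,y)\le\epsilon$. In step 2, the choice of $v$ gives $\lambda\Delta\le4\min(\gamma_j(y),\beta)$. In step 3, we have $\gamma_j(y)>\beta$ and $\lambda\Delta=2\beta$, so the same inequality holds. By Lemma 1(c),
$$\lambda\Delta\le b_j/300,\qquad\text{that is,}\qquad\lambda\epsilon\le1/300.\tag{2}$$

Put $\tau=e^{-\lambda W}\le1/e$ and $p=\Pr[\rho>a+\epsilon]$. Whether or not $a+\epsilon\le W$, we have
$$\frac{e^{-\lambda(a+\epsilon)}}{1-\tau}\le p+\frac{\tau}{1-\tau}\le p+2\tau.$$
By (2), the density of $\rho$ on $[a-\epsilon,a+\epsilon]$ is therefore at most $M=2\lambda(p+2\tau)$.

The events $t\le\epsilon_i$ are nested. Adding the terms of $\omega$ one at a time gives
$$e^{\kappa\omega(t)}-1\le\sum_{i\ge0}\kappa\,\theta_{j+i}b_{j+i}\,e^{(i+1)/4}\,\mathbf 1[t\le\epsilon_{j+i}].$$
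Now use (1), the identity $b_{j+i}\epsilon_{j+i}=2^{-i}\Delta$, and $\theta_{j+i}\le(4/3)^i\theta_j$. We obtain
$$\mathbb E\,e^{\kappa\xi}-1\le2M\kappa\theta_j\Delta\,e^{1/4}\sum_{i\ge0}\big(\tfrac23e^{1/4}\big)^i\le18M\kappa\theta_j\Delta\le\eta\,(p+2\tau),\tag{3}$$
where $\eta=\kappa\theta_jb_j/8\le1/32$. The last step uses (2).

*The sum of $\tau$ over threatening calls is at most $1$.* In step 3, (2) and $\lambda W\ge1$ give $\epsilon\le W$. Every threatening part $X$ thus meets $B(x,r)$. There are at most $I$ such parts, and each has $\tau=1/(3I)$.

In step 2, the centers are more than $\Delta/4$ apart, so their balls of radius $\Delta/8$ are disjoint. Threatening centers lie within $\Delta/2+\epsilon$ of $x$. The union $U$ of their balls of radius $\Delta/8$ is therefore contained in $B(v,2\Delta)$ for each threatening center $v$. Hence
$$\sum_ve^{-\gamma_j(v)}\le\frac1e\sum_v\frac{|B(v,\Delta/8)|}{|U|}=\frac1e.$$
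The total is at most $1/3+1/e<1$.

*All calls.* Let $h=1/(1-\eta)$. If $\rho>a+\epsilon$, then $\xi=0$ and $R''$ is not alive. By (3), a threatening call satisfies, conditionally on the past,
$$\mathbb E\big[e^{\kappa\xi}h^{\mathbf 1[R''\text{ alive}]}\big]\le h\big(1+\eta(p+2\tau)\big)-(h-1)p=h(1+2\eta\tau).$$
It follows that
$$\exp\Big(\kappa\sum\xi-2\eta\sum\tau\Big)\cdot h^{\mathbf 1[R\text{ alive}]}$$
is a supermartingale, where the sums run over the threatening calls made so far. It starts at $h$, and there are at most $2n$ calls. Thus $\mathbb E\,e^{\kappa G}\le he^{2\eta}\le e^{4\eta}$. □

Set
$$\mu=2c(\ell+4+12\ln n)=O(\log n),\qquad \nu=2/\kappa=O(\beta).$$

**Lemma 3.** For every $x$ and $s$, $\ \mathbb E\exp\big((Y(x,s)-\mu)/\nu\big)\le1$.

**Proof:** Write $Y=Y(x,s)$ and $A=\sum_j\theta_jb_j$. Let $n_{j,i}$ be the number of cells of $\mathcal P_j$ meeting $B(x,\epsilon_i)$. The total gain at level $j\ge1$ is
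$$G_j=\sum_{i\ge j}\theta_ib_i\,(n_{j,i}-n_{j-1,i}).$$
Since $n_{0,i}=1$ and $n_{i,i}=K_i$, we have $\sum_jG_j=Y-A$.

Given $\mathcal P_{j-1}$, exactly $n_{j-1,j}$ of its cells can have a nonzero gain, and they are split independently. By Lemma 2,
$$\mathbb E\big[\exp\big(\kappa G_j-\tfrac\kappa2\theta_jb_j\,n_{j-1,j}\big)\ \big|\ \mathcal P_0,\dots,\mathcal P_{j-1}\big]\le1.$$
Multiply over $j=1,\dots,s+\ell$ and use $n_{j-1,j}\le K_j$. This gives
$$\mathbb E\exp\big(\kappa(Y-A)-\kappa Y/2\big)\le1.$$
The exponent equals $(Y-2A)/\nu$, and $2A\le\mu$ by Lemma 1(d). □

### 3.3 From loads to subsets

For a subset $S$, let $s(S)$ be the least $j$ with $\Delta_j\le\operatorname{diam}S$. Then $\operatorname{diam}S\le2\Delta_{s(S)}$. The function $s(S)$ takes at most $n^2$ values, since it depends only on one pairwise distance.

Let $N_j(S)$ be the number of cells of $\mathcal P_j$ that meet $S$, and put
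$$H(S)=\sum_{j\ge s(S)}\Delta_jN_j(S).$$

**Lemma 4.** For each $S$ there is a probability distribution $w_S$ on $S$, independent of the hierarchy, such that
$$H(S)\le3\,\|\mathrm{OptTr}_S\|\cdot Y(S),\qquad\text{where }Y(S)=\sum_{x\in S}w_S(x)\,Y(x,s(S)).$$

**Proof:** Let $s=s(S)$ and $L=\|\mathrm{OptTr}_S\|$. Orient the optimal tour, and let $Lw_S(x)$ be the length of the edge leaving $x$.

Fix $j\ge s$ and a cell $P\in\mathcal P_j$ containing a point $z\in S$. Put $\epsilon=\epsilon_j(z)$. The ball $B(z,\epsilon/2)$ has diameter less than $\Delta_j\le\operatorname{diam}S$, so the tour leaves it. The points of $S$ in this ball therefore satisfy $\sum Lw_S(x)\ge\epsilon/2$.

By Lemma 1(a), each of these points has $\frac34\epsilon\le\epsilon_j(x)\le\frac54\epsilon$. In particular, $P$ is counted in $K_j(x)$. So $P$ contributes at least $2/5$ to $\sum_xLw_S(x)K_j(x)/\epsilon_j(x)$. Summing over $P$ gives
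$$\Delta_jN_j(S)\le\tfrac52L\sum_xw_S(x)\,b_j(x)K_j(x).$$

The levels $s,\dots,s+\ell$ thus contribute at most $\frac52L\,Y(S)$ to $H(S)$. The remaining levels contribute at most $n\Delta_{s+\ell}\le\operatorname{diam}S\le L/2$. Finally, $Y(S)\ge1$. □

## 4 Universal TSP

**Algorithm 2** FAMILY-ALG

*Input:* a metric with a $(\sigma,I)$-partition scheme, and an integer $m\ge1$.

1. Build $m$ independent hierarchies, stopping each when all its cells are singletons. Let $Y^1,\dots,Y^m$ be their loads.
2. Check, for every $x\in V$ and every value $s$ taken by $s(S)$, that
$$\frac1m\sum_{a=1}^mY^a(x,s)\le\mu+\frac{\nu\ln(2n^3)}m.\tag{4}$$
If the check fails, return to step 1.
3. For each hierarchy, output a tour in which every cell of every level is consecutive. A depth-first traversal gives such a tour.

The following is our main result.

**Theorem 1.** Let $(V,d)$ be an $n$-point metric with a $(\sigma,I)$-partition scheme, and let $\beta=(\sigma+1)\ln(3I)$.

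(a) For every $m\ge1$, FAMILY-ALG returns, in expected polynomial time, $m$ tours of stretch $O((1+\beta/m)\log n)$ in the sense of Definition 1.

(b) For every fixed $S$ and $t\ge0$, the tour of one random hierarchy has stretch $O(\log n+\beta t)$ on $S$ with probability at least $1-e^{-t}$.

The implied constants are absolute.

**Lemma 5.** The tour $C$ of a hierarchy satisfies $\|C_S\|\le2H(S)$ for every $S$.

**Proof:** Cells are consecutive in $C$, so at most $N_j(S)$ edges of $C_S$ join different cells of $\mathcal P_j$. Let $s=s(S)$. An edge whose ends are already separated at level $s$ has length at most $\operatorname{diam}S\le2\Delta_s$. An edge whose ends are first separated at a level $j>s$ has length at most $\Delta_{j-1}=2\Delta_j$. □

**Proof of Theorem 1:** By Lemmas 4 and 5, the tour of a hierarchy has stretch at most $6Y(S)$ on $S$.

For (a), Lemma 3 and independence give
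$$\mathbb E\exp\Big(\sum_a\big(Y^a(x,s)-\mu\big)/\nu\Big)\le1.$$
By Markov's inequality, (4) fails for a given pair $(x,s)$ with probability at most $1/(2n^3)$. There are at most $n^3$ pairs, so each attempt succeeds with probability at least $1/2$.

Suppose that (4) holds. The distribution $w_S$ is the same for all $m$ hierarchies, so we may average (4) over $x$ with weights $w_S(x)$. The average stretch on $S$ is then at most $6\mu+6\nu\ln(2n^3)/m$.

For (b), Lemma 3 and Jensen's inequality give $\mathbb E\exp((Y(S)-\mu)/\nu)\le1$. Hence $\Pr[Y(S)>\mu+\nu t]\le e^{-t}$. □

The partition into singletons is an $(r,1,n)$-partition for every $r$. This gives the first corollary.

**Corollary 1.** Every $n$-point metric has $m$ tours of stretch $O(\log n+\log^2n/m)$. In particular, $\lceil\log_2n\rceil$ tours achieve stretch $O(\log n)$.

By [12, 3], the bound $O(\log n)$ cannot be improved for general metrics, whatever the size of the family.

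**Corollary 2.** A metric with doubling constant $\Lambda\ge2$ has $m$ tours of stretch $O((1+\log\Lambda/m)\log n)$. The shortest-path metric of a $K_h$-minor-free graph has $m$ tours of stretch $O((1+\log h/m)\log n)$.

**Proof:** Doubling metrics have a $(1,\Lambda^3)$-partition scheme [14, Lemma 2].

For a $K_h$-minor-free graph and any $r>0$, Theorem 5 of [7] gives a collection of sets of diameter at most $9r$ with two properties: each ball of radius $r$ lies in one of the sets, and each vertex lies in $O(h^4)$ of them. As in [14], assign every vertex to a set containing its ball. The ball around $v$ then meets only classes whose set contains $v$. This is an $(r,9,O(h^4))$-partition. □

**Corollary 3.** Under the hypothesis of Theorem 1, let $M\ge2$ subsets be prescribed. With probability at least $1/4$, the tour of one random hierarchy has stretch $O(\beta\log n)$ on all subsets and stretch $O(\log n+\beta\log M)$ on each prescribed subset.

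**Proof:** Condition (4) with $m=1$ fails with probability at most $1/2$. Apply Theorem 1(b) with $t=\ln(4M)$ to each prescribed subset. □

## 5 Universal Steiner trees

### 5.1 Trees from the same hierarchy

**Theorem 2.** Given a root $o$, Theorem 1 and Corollaries 1–3 also hold for spanning trees in place of tours.

The *leader* of a cell is its point closest to $o$, with ties broken by a fixed order. The leader of a cell also leads every later cell that contains it.

For $u\ne o$, let $j(u)\ge1$ be the first level at which $u$ is a leader. If $d(u,o)\le\Delta_{j(u)-1}$, let the parent of $u$ be $o$. Otherwise, let the parent be the leader of the cell of $\mathcal P_{j(u)-1}$ containing $u$. With $j(o)=0$, the value of $j$ decreases from child to parent, so this defines a spanning tree $T$. The edge from $u$ to its parent has length at most $\Delta_{j(u)-1}$.

**Lemma 6.** $\|T_S\|\le2H(S)$ for every $S$ containing $o$.

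**Proof:** Let $s=s(S)$, let $x\in S$, and let $u\ne o$ lie on the path from $x$ to $o$. By induction along the path, $u$ leads the cell of $\mathcal P_{j(u)}$ containing $x$. In particular, $d(u,o)\le d(x,o)\le\operatorname{diam}S$.

If $j(u)>s$, charge the parent edge of $u$ to that cell. Its length is at most $2\Delta_{j(u)}$.

If $j(u)\le s$, then $d(u,o)\le\operatorname{diam}S<\Delta_{s-1}\le\Delta_{j(u)-1}$. So the parent of $u$ is $o$, and the edge has length at most $2\Delta_s$. It follows that every earlier vertex $u'$ on the path has $j(u')>s$. Hence $u$ leads the cell of $\mathcal P_s$ containing $x$, and we charge the edge to that cell.

Only cells meeting $S$ are charged, and each is charged only by its leader. □

**Proof of Theorem 2:** We have $\|\mathrm{OptTr}_S\|\le2\|\mathrm{OptSt}_S\|$. By Lemmas 4 and 6, the stretch of $T$ on $S$ is at most $12Y(S)$. The arguments of Section 4 now apply unchanged. □

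### 5.2 A lower bound for families of trees

**Theorem 3.** Let $k$ be a sufficiently large integer, and let $D$ be an integer with $100\le D\le k^{1/3}$. There is a rooted $n$-point metric with $\log n=\Theta(k\log^2k)$ and a $(32D,k+1)$-partition scheme that has the following property. For any $m$ spanning trees, there is one subset on which all of them have stretch $\Omega(Dk/m)$.

Here $\beta=\Theta(D\log k)$, so the lower bound is
$$\Omega\Big(\frac{\beta\log n}{m(\log\log n)^3}\Big).$$
Taking $D=\lfloor k^{1/3}\rfloor$ shows that stretch $O(\log n)$ can require $\log^{1/3-o(1)}n$ trees.

In this subsection $\log$ has base 2, $|\cdot|$ is the Euclidean norm, and $\mathbb B$ is the unit ball of $\mathbb R^k$. Let $\zeta=\frac12k^{-\log k}$, and let $U$ consist of the points of $(\zeta/\sqrt k)\mathbb Z^k$ in $2D\mathbb B$. Give $U$ the metric
$$d(x,y)=\max\big(|x-y|,\ |x-y|^{1/\log k}\big).$$
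Add a root $o$ at distance $2D$ from every point of $U$. The number of points satisfies $\log n=\Theta(k\log^2k)$.

**Lemma 7.** This metric has a $(32D,k+1)$-partition scheme.

**Proof:** For $r>1/8$, use a single part. For $r\le1/8$, put $t=r^{\log k}\le k^{-3}$. A $d$-ball of radius $r$ around a point of $U$ is then a Euclidean ball of radius $t$.

We use shifted grids, as in [5]. Take $k+1$ grids of half-open cubes of side $3(k+1)t$, shifted by $3ti(1,\dots,1)$ for $i=0,\dots,k$. In each coordinate, a ball of radius $t$ is cut by at most one of these grids. Some cube therefore contains the ball.

Assign each point of $U$ to a cube containing its ball, and make $o$ a singleton. The ball around $v$ meets only classes whose cube contains $v$, and there are at most $k+1$ of these. Each class has Euclidean diameter at most $k^3t\le1$, and hence $d$-diameter at most $8r$. □

Let $q=\lfloor k/1000\rfloor$.

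**Lemma 8.** Color $U$ so that every color class has Euclidean diameter at most $D/100$. Then some $S\subseteq U$ contains at least $Dq$ colors and has $\|\mathrm{OptSt}_{S\cup\{o\}}\|\le10D$.

**Proof:** Suppose not. Let $Q=D\mathbb B$. We construct a continuous map $F:Q\to\mathbb R^k$ that moves no point far but has an image of very small volume.

For $z\in\mathbb R^k$, let $\Gamma(z)$ be the set of colors that occur at Euclidean distance less than $\zeta$ from $z$. Call $z$ *heavy* if $|\Gamma(z)|\ge2q$, and *light* otherwise. Fix a point $y_\alpha\in U$ of each color $\alpha$.

*Step 1: local lists.* Call a set $W$ of colors *good for* $x\in\mathbb R^k$ if:

- $|W|\le Dq$;
- every color of $W$ occurs within distance $4$ of $x$;
- $|\Gamma(z)\setminus W|<q$ whenever $|z-x|\le3$.

To find a good set, start with $W=\emptyset$. While some $z$ violates the third condition, add $q$ new colors of $\Gamma(z)$ to $W$, and record for each a witness within $\zeta$ of $z$.

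The witnesses of one round are at mutual $d$-distance at most $1/k$. All witnesses are at mutual $d$-distance at most $7$. If there were $D$ rounds, the witnesses would have $Dq$ colors and could be joined to $o$ at cost at most $2D+8D$. This contradicts our supposition, so the process stops with a good set.

For fixed $W$, the set of $x$ for which $W$ is good is closed. Taking the first good set in a fixed order therefore gives a measurable choice $W(x)$.

*Step 2: a map for the heavy points.* Let $g$ be a centered Gaussian vector with independent coordinates of variance $1/k$, so that $\Pr[|g|>3]\le1/9$. Define
$$f_\alpha(z)=\Pr[\alpha\in W(z+g)],\qquad f^*(z)=\max_\alpha f_\alpha(z).$$
These functions have four properties.

- $\sum_\alpha f_\alpha\le Dq\le k^2$.
- Differentiating the Gaussian density gives $|\nabla f_\alpha|\le\sqrt k$ and $|\partial_e^2f_\alpha|\le2k$ for unit vectors $e$.
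- If $f_\alpha(z)\ge1/4$, then $\alpha$ occurs within distance $7$ of $z$.
- If $z$ is heavy, then $f^*(z)\ge4/9$. Indeed, fix $2q$ colors of $\Gamma(z)$. More than $q$ of them lie in $W(z+g)$ whenever $|g|\le3$.

Let $u=\lceil20\ln k\rceil$. On the open set $\Omega=\{f^*>0.3\}$, put
$$\Sigma=\sum_\alpha f_\alpha^u,\qquad p_\alpha=f_\alpha^u/\Sigma,\qquad F_1=\sum_\alpha p_\alpha y_\alpha.$$
The colors with $f_\alpha<1/4$ contribute at most $k^24^{3-u}\le(0.3)^u/100\le\Sigma/100$ to $\sum_\alpha f_\alpha^{u-2}$. They therefore have total $p$-weight at most $1/100$. For $z\in Q\cap\Omega$, this gives
$$|F_1(z)-z|\le7+D/100+3D/100\le D/5.$$

It also gives $\sum_\alpha f_\alpha^{u-1}\le\sum_\alpha f_\alpha^{u-2}\le17\Sigma$. By the quotient rule,
$$\sum_\alpha|\nabla p_\alpha|\le34u\sqrt k,\qquad\sum_\alpha|\partial_e^2p_\alpha|=O(u^2k).$$
The Jacobian of $F_1$ is the sum of the rank-one matrices $y_\alpha(\nabla p_\alpha)^{\mathsf T}$, and $|y_\alpha|\le2D\le2k^{1/3}$. Put $\varepsilon=k^{-1/7}$. For large $k$, throughout $\Omega$,
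$$\text{the singular values of the Jacobian sum to at most }\varepsilon k,\qquad|\partial_e^2F_1|\le k^2.\tag{5}$$

*Step 3: a map for the light points.* For $z\in Q$, let $y(z)$ be the weighted average of the points $y_\alpha$, where $\alpha$ has weight $\max(0,\zeta-\operatorname{dist}(z,\text{class }\alpha))$. Some point of $U$ is within $\zeta/2$ of $z$, so $y$ is well defined and continuous. Also $|y(z)-z|\le1+D/100$.

The light points are mapped into a finite union $\mathcal K$ of simplices of dimension less than $2q$. The projection of $\mathcal K$ on any $2q$ coordinates has measure zero. Let $h=D/(10\sqrt k)$. For almost every $v\in\mathbb R^k$, no point of $\mathcal K$ has $2q$ coordinates $i$ lying in the respective sets $v_i+h(\mathbb Z+\frac12)$. Fix such a $v$. By compactness, the same holds for the $\delta$-neighborhoods of these sets, for some $0<\delta<h/2$.

Let $\pi$ round coordinate $i$ to the nearest element of $v_i+h\mathbb Z$, interpolating linearly across those neighborhoods. Then $F_0=\pi\circ y$ is continuous, and
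$$|F_0(z)-z|\le1+D/100+h\sqrt k\le D/5.$$

Let $\mathcal F$ be the union of the faces of dimension less than $2q$ of those cubes of the grid $v+h\mathbb Z^k$ that meet $2D\mathbb B$. The map $F_0$ sends light points into $\mathcal F$. There are at most $\operatorname{vol}(3D\mathbb B)/h^k=2^{O(k)}$ such cubes, so $\mathcal F$ consists of $2^{O(k)}$ faces.

*Step 4: volume.* Choose a continuous $t:Q\to[0,1]$ that equals $0$ where $f^*\le1/3$ and equals $1$ where $f^*\ge4/9$. Set
$$F=tF_1+(1-t)F_0.$$
This map is continuous on $Q$ and moves each point by at most $D/5$. For $|w|\le D/2$, the map $z\mapsto z-F(z)+w$ sends $Q$ into itself, and so has a fixed point by Brouwer's theorem. Thus $F(Q)$ contains $\frac D2\mathbb B$, and
$$\operatorname{vol}F(Q)\ge2^{-k}\operatorname{vol}Q.\tag{6}$$

Every point with $t<1$ is light. In particular, the points with $t=0$ are mapped into the null set $\mathcal F$.

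Let $\eta=k^{-10}$. Cover $Q\cap\{f^*\ge1/3\}$ by at most $(3D/\eta)^k$ balls of radius $\eta$ centered in this set. These balls lie in $\Omega$, because $f^*$ is $\sqrt k$-Lipschitz. Consider one of them, with center $z_0$, and let $J$ be the Jacobian of $F_1$ at $z_0$. By (5) and Taylor's theorem, $F$ maps the points of $Q$ in this ball into
$$\big\{t'F_1(z_0)+(1-t')y':\ t'\in[0,1],\ y'\in\mathcal F\big\}+\eta\,(J\mathbb B+\varepsilon\mathbb B).$$

For each face of $\mathcal F$, the first summand has at most $2q$ parameters. Using at most $k^{11}$ values for each parameter approximates every one of its points to within $\varepsilon\eta$. The image is therefore covered by $2^{O(k)}k^{22q}$ translates of $\eta(J\mathbb B+2\varepsilon\mathbb B)$.

Let $s_1,\dots,s_k$ be the singular values of $J$. The set $J\mathbb B+2\varepsilon\mathbb B$ lies in an ellipsoid with semiaxes $2(s_i+2\varepsilon)$. By (5) and the AM–GM inequality, its volume is at most $(6\varepsilon)^k\operatorname{vol}\mathbb B$. Altogether,
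$$\operatorname{vol}F(Q)\le(3D/\eta)^k\,2^{O(k)}k^{22q}\,(6\varepsilon\eta)^k\operatorname{vol}\mathbb B=2^{O(k)}k^{22q-k/7}\operatorname{vol}Q.$$
Since $22q\le0.022k$, this contradicts (6) for large $k$. □

**Proof of Theorem 3:** Let $T$ be a spanning tree. Regard its edges as intervals, and measure depth from $o$. Put $L=D/400$. Every $x\in U$ has depth at least $2D$. Color $x$ by the point at depth $L(\lfloor\operatorname{depth}(x)/L\rfloor-1)$ on its path to $o$.

Points of the same color are at tree distance less than $4L=D/100$, so Lemma 8 applies. Let $S$ be the set it gives. For each color in $S$, the tree $T_{S\cup\{o\}}$ contains a segment of length $L$ descending from the point that defines the color. Segments of different colors have disjoint interiors. Hence
$$\|T_{S\cup\{o\}}\|\ge LDq.$$

Given $m$ trees, take the union of their $m$ sets, together with $o$. This subset has a Steiner tree of length at most $10mD$, and each of the $m$ trees pays at least $LDq$ on it. Each tree therefore has stretch at least $Dq/(4000m)=\Omega(Dk/m)$. Lemma 7 supplies the partition scheme. □

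## 6 Open problems

- *One tour.* Does every metric have a single universal tour or tree of stretch $o(\log^2 n)$?
- *The size of the family.* How many trees are needed for stretch $O(\log n)$ in general metrics? Theorems 2 and 3 place the answer between $\log^{1/3-o(1)}n$ and $O(\log n)$. Our lower bound applies only to trees.
- *Tails.* Can the bound $O(\log n+\beta t)$ in Theorem 1(b) be replaced by $O(\log n+t)$? One tour would then have logarithmic stretch on any polynomial number of prescribed subsets.
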